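\documentclass{amsart}

\usepackage{a4wide}

\newcommand{\E}{\mathbb{E}}
\newcommand{\rr}{\mathbb{R}}
\newcommand{\C}{\mathcal{C}}
\renewcommand{\P}{\mathcal{P}}
\newcommand{\e}{\epsilon}
\renewcommand{\rho}{\varrho}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\law}{law}
\DeclareMathOperator{\Lip}{Lip}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\title[A short convergence proof for deterministic CBO]{A short convergence proof for deterministic consensus-based optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Consensus-based optimization; mean-field equation; Jensen's inequality; long-time behavior}
\subjclass[2020]{35B40, 90C25, 90C26}

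\begin{document}

\begin{abstract}
Pinnau, Totzeck, Tse and Martin gave the first convergence result for consensus-based optimization (CBO): without noise, and for suitable perturbations of strongly convex objectives, the mean-field dynamics concentrates at a point that is almost optimal when the weight parameter is large. We give a short, self-contained proof. By Jensen's inequality the total weight of the agents cannot decrease, and this one bound yields both the existence of the consensus point and its near optimality. The proof applies to every non-negative convex objective and gives an explicit weight parameter. A truncated version covers objectives that are convex only near their global minimizer, such as the Ackley and Rastrigin functions.
\end{abstract}

\maketitle

\section{Introduction}

{\em Consensus-based optimization} (CBO) searches for the minimum of a function $f$ with a population of agents. Each agent drifts towards an average of all positions, in which a position $x$ has weight $e^{-\alpha f(x)}$. The method was proposed by Pinnau, Totzeck, Tse and Martin \cite{PTTM}, who also analyzed its mean-field equation without noise and without the Heaviside cut-off in the drift. Their main result \cite[Lemma~2.3]{PTTM}, which builds on the concentration result \cite[Lemma~2.2]{PTTM}, states that the long-time limit of the weighted average is an approximate minimizer when $\alpha$ is large.

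The argument in \cite{PTTM} has five parts. The weighted mean of $f$ is shown to tend to $\min f$ as $\alpha\to\infty$. Concentration is derived from the evolution of the variance and the expectation. The total weight is shown to increase in time. The resulting inequality is differentiated in $\alpha$. Finally, the value of $f$ at the weighted average is compared with the weighted mean of $f$, up to an error controlled by the variance. The second and fourth parts also need repair (see Remark~\ref{rem:comparison}).

Later work has mostly addressed the model with noise. Carrillo, Choi, Totzeck and Tse \cite{CCTT} couple an estimate for the variance with one for the total weight, and Ha, Jin and Kim \cite{HJK} argue similarly for finitely many agents. These results allow nonconvex $f$, but the admissible initial data become more concentrated as $\alpha$ grows, even without noise (cf.~\cite[Section~2.1]{FKR}). Fornasier, Klock and Riedl \cite{FKR} remove this restriction and reach a prescribed accuracy at a finite time, using a quantitative Laplace principle and a lower bound on the mass near the minimizer. Long-time results for variants with persistent noise are given in \cite{BDP,FHKM}. For the deterministic system, Choi and Koo \cite{CK} obtain sharp estimates for two agents on the line. We know of no later proof of the result of \cite{PTTM} under its original hypotheses.

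This note has two aims:
\begin{enumerate}
\item[(i)] Prove the convergence result of \cite{PTTM} from the monotonicity of the total weight alone, that is, from the third of the five parts above.
\item[(ii)] Show that the same argument, after a truncation, needs convexity only near the global minimizer.
\end{enumerate}

Several ingredients are borrowed. The monotone quantity was found in \cite{PTTM}. The ideas of controlling the weighted average by a lower bound on the total weight, and of passing to the limit $t\to\infty$ in this bound, come from \cite{CCTT}. The exact contraction of the deterministic particle system appears in \cite[Theorem~3.1]{HJK} and \cite[Lemma~2.1]{CK}. Our contribution is to obtain the monotonicity first, from Jensen's inequality and function values only, and to deduce everything else from it. No variance estimate, derivative in $\alpha$, splitting of $f$ or continuation argument is then needed.

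Section~\ref{sec:model} recalls the model and contains the complete proof. Section~\ref{sec:nonconvex}, on which that proof does not depend, treats nonconvex objectives. We conclude in Section~\ref{sec:conclusion}.

\section{The Deterministic CBO Model and Its Convergence}\label{sec:model}

Let $f\colon\rr^d\to[0,\infty)$ be continuous and let $\lambda,\alpha>0$. The weight function is $\omega=e^{-\alpha f}$, so that $0<\omega\le 1$. For a curve of probability measures $\rho_t$, the {\em total weight} and the {\em weighted average} are
\[
 Z_t=\int_{\rr^d}\omega\,d\rho_t,\qquad v_t=\frac{1}{Z_t}\int_{\rr^d}x\,\omega\,d\rho_t .
\]
Thus $v_t$ is the mean of the probability measure $\eta_t=\omega\rho_t/Z_t$. An agent at $x$ moves with velocity $-\lambda(x-v_t)$, which gives the mean-field equation
\begin{equation}\label{eq:pde}
 \partial_t\rho_t=\lambda\operatorname{div}\big((x-v_t)\rho_t\big).
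\end{equation}
In the notation of \cite{PTTM}, this is the case $\sigma=0$, $H^\e\equiv1$. Adding a constant to $f$ does not change \eqref{eq:pde}, so $f\ge0$ is only a normalization for objectives that are bounded below.

We write $\P_1(\rr^d)$ for the probability measures with finite first moment, equipped with the Wasserstein distance.

\begin{definition}
A {\em solution} is a curve $\rho\in\C([0,\infty),\P_1(\rr^d))$ such that
\begin{equation}\label{eq:weak}
 \int_{\rr^d}\psi_t\,d\rho_t-\int_{\rr^d}\psi_0\,d\rho_0
 =\int_0^t\!\!\int_{\rr^d}\big(\partial_s\psi_s-\lambda(x-v_s)\cdot\nabla\psi_s\big)\,d\rho_s\,ds
\end{equation}
for all $t>0$ and $\psi\in\C^1_c([0,t]\times\rr^d)$.
\end{definition}

This includes the solutions considered in \cite{PTTM}, which have densities and finite second moments. Along any solution, $Z_t>0$ and $v_t$ are continuous in $t$. As in \cite{PTTM}, we take a solution as given for each $\alpha$, with an initial datum $\rho_0$ that does not depend on $\alpha$. We set $M=\int|x|\,d\rho_0$.

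\subsection{The motion of the agents}

Let $X_0$ be a random vector with law $\rho_0$, and define
\[
 X_t=b_t+e^{-\lambda t}X_0,\qquad\text{where}\quad \dot b_t=\lambda(v_t-b_t),\quad b_0=0 .
\]
Then $\dot X_t=\lambda(v_t-X_t)$, and the method of characteristics gives $\rho_t=\law(X_t)$. Indeed, for $\varphi\in\C_c^1(\rr^d)$ the test function $\psi_s(x)=\varphi(e^{\lambda s}(x-b_s))$ makes the integrand on the right of \eqref{eq:weak} vanish. Hence the map $x\mapsto e^{\lambda t}(x-b_t)$ sends $\rho_t$ to $\rho_0$.

Inserting $X_t$ into the definition of $v_t$ and using $\omega\le1$, we find
\begin{equation}\label{eq:gap}
 v_t-b_t=e^{-\lambda t}\,\frac{\E[X_0\,\omega(X_t)]}{Z_t},\qquad |v_t-b_t|\le\frac{M}{Z_t}\,e^{-\lambda t}.
\end{equation}

\subsection{The role of the total weight $Z_t$}

A lower bound on $Z_t$ shows both that a consensus forms and how good it is.

\begin{lemma}\label{lem:consensus}
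Suppose that $Z_t\ge z>0$ for all $t\ge0$. Then there is $\hat x\in\rr^d$ such that
\begin{equation}\label{eq:consensus}
 v_t\to\hat x\quad\text{and}\quad\rho_t\to\delta_{\hat x}\ \text{ weakly}\qquad\text{as }t\to\infty ,
\end{equation}
and $e^{-\alpha f(\hat x)}\ge z$.
\end{lemma}

\begin{proof}
By \eqref{eq:gap}, the derivative $\dot b_t=\lambda(v_t-b_t)$ decays exponentially. Hence $b_t$ converges to some $\hat x$, and $v_t$ and $X_t$ have the same limit. Dominated convergence gives $\int\varphi\,d\rho_t=\E[\varphi(X_t)]\to\varphi(\hat x)$ for every bounded continuous $\varphi$. The choice $\varphi=\omega$ yields $\omega(\hat x)=\lim_{t\to\infty}Z_t\ge z$.
\end{proof}

For convex objectives, Jensen's inequality provides such a bound.

\begin{lemma}\label{lem:jensen}
If $f$ is convex, then $Z_t\ge Z_0$ for all $t\ge0$.
\end{lemma}

\begin{proof}
We have $X_{s+h}=(1-\lambda h)X_s+\lambda h\,v_s+o(h)$ as $h\downarrow0$. Since $f$ is convex, and hence locally Lipschitz, it follows that $\frac{d}{ds}f(X_s)\le\lambda(f(v_s)-f(X_s))$ for almost every $s$. Therefore, along every trajectory,
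\[
 \omega(X_t)-\omega(X_0)\ge\alpha\lambda\int_0^t\omega(X_s)\big(f(X_s)-f(v_s)\big)\,ds .
\]
The integrand is bounded, because $0\le f\omega\le1/\alpha$ and $v$ is continuous. We may thus take expectations under the integral, and obtain
\[
 Z_t-Z_0\ge\alpha\lambda\int_0^tZ_s\left(\int_{\rr^d}f\,d\eta_s-f(v_s)\right)ds .
\]
As $v_s$ is the mean of $\eta_s$, the bracket is non-negative by Jensen's inequality.
\end{proof}

\subsection{Convergence towards the global minimizer}

The objectives in \cite[Lemma~2.3]{PTTM} have the form
\begin{equation}\label{eq:class}
 f=g+\chi,\qquad \langle x-y,\nabla g(x)-\nabla g(y)\rangle\ge m_g|x-y|^2,\qquad \Lip(\nabla\chi)\le m_g,
\end{equation}
with $m_g>0$, $g\in\C^2(\rr^d)$ and $\nabla\chi$ bounded. Every such $f$ is convex, since
\[
 \langle x-y,\nabla f(x)-\nabla f(y)\rangle\ge\big(m_g-\Lip(\nabla\chi)\big)|x-y|^2\ge0 .
\]
Part (a) of the next theorem therefore contains \cite[Lemma~2.2]{PTTM}, and part (b) contains \cite[Lemma~2.3]{PTTM}.

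\begin{theorem}\label{thm:main}
Let $\rho$ be a solution of \eqref{eq:pde}.
\begin{enumerate}
\item[(a)] If $f$ is bounded or convex, then \eqref{eq:consensus} holds for some $\hat x=\hat x^\alpha\in\rr^d$.
\item[(b)] Let $f$ be convex, with a global minimizer $x_*\in\supp\rho_0$. Given $\e>0$, set $p_\e=\rho_0(\{f<f(x_*)+\e/2\})$. Then $p_\e>0$, and
\[
 \lim_{t\to\infty}f(v_t)=f(\hat x^\alpha)\le f(x_*)+\e\qquad\text{whenever}\quad\alpha\ge\frac{2}{\e}\log\frac1{p_\e}.
\]
If $x_*$ is the only global minimizer, then $\hat x^\alpha\to x_*$ as $\alpha\to\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
Lemma~\ref{lem:consensus} applies with $z=e^{-\alpha\sup f}$ if $f$ is bounded and, by Lemma~\ref{lem:jensen}, with $z=Z_0$ if $f$ is convex. This proves (a).

In (b), the set defining $p_\e$ is an open neighborhood of $x_*\in\supp\rho_0$, so $p_\e>0$. Restricting the integral $Z_0$ to this set gives
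\begin{equation}\label{eq:final}
 f(\hat x^\alpha)\le-\frac1\alpha\log Z_0\le f(x_*)+\frac\e2+\frac1\alpha\log\frac1{p_\e},
\end{equation}
which is the stated bound. Finally, let $x_*$ be the only minimizer and let $\delta>0$. By convexity, outside $B_\delta(x_*)$ we have $f\ge\min_{\partial B_\delta(x_*)}f>f(x_*)$. Hence $\hat x^\alpha\in B_\delta(x_*)$ for all large $\alpha$.
\end{proof}

\begin{remark}
The condition $x_*\in\supp\rho_0$ is not repeated in the statement of \cite[Lemma~2.3]{PTTM}. It enters there through \cite[Proposition~2.1]{PTTM}, whose proof begins by assuming it. It cannot simply be omitted. If $\rho_0$ is supported in a half-space $\{x\cdot n\ge a\}$, then \eqref{eq:gap} gives $\dot b_t\cdot n\ge\lambda e^{-\lambda t}a$, so $\hat x^\alpha$ lies in that half-space for every $\alpha$, wherever $x_*$ may be.
\end{remark}

\begin{remark}\label{rem:comparison}
The proof avoids two difficulties in \cite{PTTM}. First, the concentration estimate there contains the constant $\exp(\alpha(\sup f-\inf f))$, which is infinite for the objectives \eqref{eq:class}. In Lemma~\ref{lem:consensus} its place is taken by $1/Z_0$.

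Second, the inequality $\log Z_t\ge\log Z_0$ is differentiated there in $\alpha$ to obtain $\int f\,d\eta_t\le\int f\,d\eta_0$, and this can fail. Take $d=1$ and $f(x)=x^2/2$. The Gaussian measures with variance $\theta_t=e^{-2\lambda t}$ and mean $m_t=2\sqrt{(1+\alpha\theta_t)/(1+\alpha)}$ have $v_t=m_t/(1+\alpha\theta_t)$ and $\dot m_t=\lambda(v_t-m_t)$, so they solve \eqref{eq:pde}. For every $\alpha>1/3$,
\[
 \int_\rr f\,d\eta_0=\frac{2}{(1+\alpha)^2}+\frac{1}{2(1+\alpha)}<\frac{2}{1+\alpha}=\lim_{t\to\infty}\int_\rr f\,d\eta_t .
\]
\end{remark}

\begin{remark}
No density was used, so the proof also applies to the empirical measure of $N$ deterministic agents $X^1_t,\dots,X^N_t$. For convex $f$, the first inequality in \eqref{eq:final}, which needs no condition on the support, gives $f(\hat x^\alpha)\le\min_if(X_0^i)+\alpha^{-1}\log N$ in every dimension. That first inequality is an equality in the linear example \cite[Example~3.7]{CK}.
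\end{remark}

\section{Nonconvex Objectives}\label{sec:nonconvex}

The test functions used in the experiments of \cite{PTTM} have several local minima, so they lie outside the class \eqref{eq:class}. Since Lemma~\ref{lem:consensus} does not use convexity, we only need a substitute for Lemma~\ref{lem:jensen}. We normalize $f(x_*)=\min f=0$ and assume the following.
\begin{enumerate}
\item[(A)] There is an open ball $B$ centered at $x_*$ on which $f$ is convex and $L$-Lipschitz, and $c:=\inf_{\rr^d\setminus B}f>0$.
\end{enumerate}
A related hypothesis is used for two agents on the line in \cite{CK}.

\subsection{Truncation of the weight}

We apply Jensen's inequality only to the agents in the open set $K=\{f<c\}\subset B$. All other agents have weight at most $q=e^{-\alpha c}$. A splitting of this kind also underlies the quantitative Laplace principle of \cite{FKR}.

\begin{lemma}\label{lem:truncation}
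Under {\rm (A)}, we have $Z_t^2\ge Z_0^2-(2+4\alpha LM)\,e^{-\alpha c}$ for all $t\ge0$.
\end{lemma}

\begin{proof}
The function $\tilde\omega=(\omega-q)_+$ is Lipschitz on $\overline B$ and vanishes outside $K$, so it is Lipschitz on $\rr^d$. Hence $Y_t=\E[\tilde\omega(X_t)]$ is locally Lipschitz in $t$, and $(Z_t-q)_+\le Y_t\le Z_t\le1$. Set
\[
 A_t=\int_K\omega\,d\rho_t,\qquad u_t=\frac1{A_t}\int_Kx\,\omega\,d\rho_t\in B,
\]
with $u_t=x_*$ if $A_t=0$. Along every trajectory and for almost every $t$,
\[
 \frac{d}{dt}\tilde\omega(X_t)\ge\alpha\lambda\,\mathbf 1_K(X_t)\,\omega(X_t)\big(f(X_t)-f(u_t)-L|v_t-u_t|\big).
\]
For $X_t\in K$ this follows from (A) and
\[
 X_{t+h}=(1-\lambda h)X_t+\lambda h\,u_t+\lambda h\,(v_t-u_t)+o(h).
\]
For $X_t\notin K$ the non-negative function $s\mapsto\tilde\omega(X_s)$ vanishes at $t$, so its derivative there is zero if it exists. We integrate over a time interval and take expectations, as in Lemma~\ref{lem:jensen}. Jensen's inequality on $B$ gives $\int_K(f-f(u_t))\,\omega\,d\rho_t\ge0$, and therefore
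\[
 \dot Y_t\ge-\alpha\lambda L\,A_t|v_t-u_t|\qquad\text{for almost every }t .
\]
Since $\int_{\rr^d}(x-v_t)\,\omega\,d\rho_t=0$, we deduce from \eqref{eq:gap} and $Z_t\le1$ that
\[
 A_t|v_t-u_t|=\bigg|\int_{\rr^d\setminus K}(x-v_t)\,\omega\,d\rho_t\bigg|
 \le q\big(\E|X_t-b_t|+|b_t-v_t|\big)\le\frac{2qM}{Z_t}\,e^{-\lambda t}.
\]
As $0\le Y_t\le Z_t$, it follows that $\frac{d}{dt}Y_t^2\ge-4\alpha LMq\,\lambda e^{-\lambda t}$. Integration yields
\[
 Z_t^2\ge Y_t^2\ge(Z_0-q)_+^2-4\alpha LMq\ge Z_0^2-2q-4\alpha LMq .\qedhere
\]
\end{proof}

\begin{proposition}\label{prop:nonconvex}
Assume {\rm (A)} and $x_*\in\supp\rho_0$. For all sufficiently large $\alpha$, every solution starting from $\rho_0$ satisfies \eqref{eq:consensus}, with
\[
 f(\hat x^\alpha)\le-\frac1\alpha\log Z_0+\frac{\log2}{\alpha}.
\]
In particular, $f(\hat x^\alpha)\to f(x_*)$ as $\alpha\to\infty$. If $x_*$ is the only global minimizer, then $\hat x^\alpha\to x_*$.
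\end{proposition}

\begin{proof}
We have $Z_0\ge e^{-\alpha c/3}\rho_0(\{f<c/3\})$, and the last factor is positive. For large $\alpha$, Lemma~\ref{lem:truncation} thus gives $Z_t\ge Z_0/2$ for all $t$, and Lemma~\ref{lem:consensus} applies with $z=Z_0/2$. The second inequality in \eqref{eq:final} does not use convexity, and shows that $f(\hat x^\alpha)\to0$. If the minimizer is unique, then $f$ is bounded away from zero outside every neighborhood of $x_*$, because $\overline B$ is compact and $c>0$. Hence $\hat x^\alpha\to x_*$.
\end{proof}

\subsection{The benchmark functions}

Assumption (A) holds for every coercive $\C^2$ function with a unique global minimizer at which the Hessian is positive definite. This covers the double-well and Rastrigin functions of \cite{PTTM}. Up to shifts, the Ackley function is
\[
 f_A(x)=20\big(1-e^{-a|x|}\big)+e-\exp\bigg(\frac1d\sum_{i=1}^d\cos(2\pi x_i)\bigg),\qquad a=\frac{0.2}{\sqrt d}.
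\]
The difference $f_A(x)-20a|x|$ is of class $\C^2$, and its Hessian at the origin is $d^{-1}(4\pi^2e-0.8)I$, which is positive definite. Hence $f_A$ is convex and Lipschitz on a small ball around the origin. Moreover, $f_A(x)\ge20(1-e^{-a|x|})$, so the minimizer is unique and $c>0$. Proposition~\ref{prop:nonconvex} therefore applies to all three functions.

\section{Conclusion}\label{sec:conclusion}

The convergence result of \cite{PTTM} follows from the inequality $Z_t\ge Z_0$. This bound makes the velocity of every agent integrable in time, and its limit as $t\to\infty$ is the error estimate. If $f$ is convex only near its minimizer, the bound persists up to an exponentially small loss. Both arguments use that all agents are moved by one affine map, so they do not cover the model with noise or with the Heaviside cut-off.

\end{document}
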